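# Sharp limits on the number of summands in the separable covariance mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the separable covariance mixture model, a $(d\times n)$ data matrix has the form
$$\mathbf Y=\sum_{r=1}^R A_r\mathbf XB_r ,$$
where $A_r,B_r$ are deterministic and $\mathbf X$ has independent standardized entries. This paper determines how large $R$ may be before the deterministic equivalents of Deitmar (2026) cease to describe the spectrum of $\frac1n\mathbf Y^*\mathbf Y$. An example with $d=n$ and $R=2\sqrt n$ is constructed in which they fail for every realization of $\mathbf X$.

Matching upper bounds are proved for entries with bounded sixth moments. If $d=n$ and the matrices $\frac1n\mathbb E\mathbf Y\mathbf Y^*$ and $\frac1n\mathbb E\mathbf Y^*\mathbf Y$ have norm at most one, the worst-case error for normalized resolvent traces on a fixed spectral domain has exact order $\min(R^2/n,1)$. The order drops to $\min(R/n,1)$ if one of the families $(A_r)$, $(B_r)$ is simultaneously unitarily diagonalizable. With no assumption at all on $A_r$ and $B_r$, the expected Kolmogorov distance to the deterministic equivalent tends to zero uniformly over square models if and only if $R=o(\sqrt n)$.

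## 1 Introduction

Every data matrix that depends linearly on a noise matrix $\mathbf X$ of the same size can be written as
$$\mathbf Y=\sum_{r=1}^R A_r\mathbf XB_r \tag{1.1}$$
if $R$ is large enough. The number of summands thus measures how far the dependence structure is from the separable case $R=1$, whose spectrum is well understood (cf. Couillet and Hachem, 2014). Hazarika and Paul (2025) treat a fixed number of independent separable components with commuting covariance matrices. Deitmar (2026) introduced the model (1.1) and found deterministic equivalents for its resolvents without any commutativity.

Theorem 2.4 of Deitmar (2026) bounds the error in normalized resolvent traces by
$$R\,\mathcal C\,n^{\frac{\varepsilon-1}2}\quad\text{with probability at least}\quad 1-\mathcal CR^2n\exp\Big(-\frac{n^{\varepsilon}}{\mathcal CR^2}\Big).$$
For constant $\mathcal C$, this would be informative up to about $R=n^{1/4}$. However, $\mathcal C$ depends on an upper bound $\sigma^2$ for $\sum_r\|A_r\|^2$ and $\sum_r\|B_r\|^2$, and on a lower bound $\tau$ for the eigenvalues of $(\frac1n\operatorname{tr}B_s^*B_r)_{r,s}$. The trace of this matrix gives $R\le\sigma^2/\tau$. For fixed constants, the theorem therefore covers only bounded $R$.

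This paper shows that the deterministic equivalents remain valid for $R=o(\sqrt n)$, and in general no further. Let $\mathbf R(z)$ be the resolvent of $\frac1n\mathbf Y\mathbf Y^*$, let $T(z)$ be its deterministic equivalent, and let $\mathbf R^{(\mathbf Z)}(z)$ be the resolvent for complex Gaussian noise. Assume bounded sixth moments and that both expected sample covariance matrices have norm at most one. The normalized traces of the three parts of the error then have the orders
$$\mathbf R-T=\underbrace{\mathbf R-\mathbb E\mathbf R}_{R/n}\;+\;\underbrace{\mathbb E\mathbf R-\mathbb E\mathbf R^{(\mathbf Z)}}_{R/n}\;+\;\underbrace{\mathbb E\mathbf R^{(\mathbf Z)}-T}_{R^2/n}$$
on fixed compact subsets of $\mathbb C^+$ (Theorem 2.5). Each order is attained as long as it is at most one (Theorem 2.4). In the range $\sqrt n\lesssim R\ll n$, the spectrum of such a model is thus still deterministic and universal, but the deterministic equivalent may be wrong. If one coefficient family is simultaneously unitarily diagonalizable, the last order improves to $R/n$. The barrier at $\sqrt n$ is therefore caused by giving up diagonalizability on both sides. Theorem 2.6 shows that the threshold does not move when all bounds on the coefficients are dropped.

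The upper bounds rest on three tools:

- a bound on the Gaussian bias by the Hilbert–Schmidt norm of the self-energy operator, whose rank is at most $2R^2$ (Theorem 3.1);
- variance and universality bounds that do not depend on $d$ or $n$ (Theorems 3.2 and 3.3);
- a rescaling by the solution of the Dyson equation, which normalizes an arbitrary model and preserves both $R$ and the relevant eigenvalue counts (Section 9).

### 1.1 Model and notation

The entries of the $(d\times n)$-matrix $\mathbf X$ are independent, complex-valued and centered, with $\mathbb E|\mathbf X_{i,j}|^2=1$. The letter $\mathbf Z$ denotes a matrix of iid standard complex Gaussians, so that $\mathbb E\mathbf Z_{i,j}^2=0$. The matrices $A_r\in\mathbb C^{d\times d}$ and $B_r\in\mathbb C^{n\times n}$ are arbitrary, and zero summands are allowed. Set
$$\mathbf S=\tfrac1n\mathbf Y\mathbf Y^*,\quad \tilde{\mathbf S}=\tfrac1n\mathbf Y^*\mathbf Y,\quad \mathbf R(z)=(\mathbf S-z)^{-1},\quad\tilde{\mathbf R}(z)=(\tilde{\mathbf S}-z)^{-1}.$$
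Let $\hat\nu$ be the empirical eigenvalue distribution of $\tilde{\mathbf S}$. A superscript $(\mathbf Z)$ indicates that $\mathbf X$ is replaced by $\mathbf Z$.

The Stieltjes transform of a measure $\mu$ is $\mathbf s_\mu(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$, and $d_K$ is the Kolmogorov distance. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ denote the spectral, Frobenius and Schatten-4 norms. Traces are not normalized, and scalars are identified with multiples of the identity.

Put $N=d+n$. For a position $a=(i,j)$ and $x\in\mathbb C$, define
$$W_a=\frac1{\sqrt n}\sum_{r=1}^RA_re_ie_j^\top B_r,\qquad E_a=\begin{pmatrix}0&W_a\\0&0\end{pmatrix},\qquad \Delta_a(x)=xE_a+\bar xE_a^*,$$
and $h_a=(E_aE_a^*+E_a^*E_a)^{1/2}$. Since $E_a^2=0$, one has
$$\Delta_a(x)^2=|x|^2h_a^2. \tag{1.2}$$
The linearization of the model is
$$\mathbf H=\sum_a\Delta_a(\mathbf X_a)=\frac1{\sqrt n}\begin{pmatrix}0&\mathbf Y\\ \mathbf Y^*&0\end{pmatrix}.$$
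*Block diagonal* always refers to this decomposition of $\mathbb C^N$.

List the Hermitian matrices $\Delta_a(1)/\sqrt2$ and $\Delta_a(\mathrm i)/\sqrt2$ as $(H_k)$. Then $\mathbf H^{(\mathbf Z)}=\sum_kg_kH_k$ with iid real standard Gaussians $g_k$. The *self-energy operator* is
$$\mathcal S(L)=\sum_kH_kLH_k=\operatorname{diag}\big(S^{(A)}(L_{22}),\,S^{(B)}(L_{11})\big), \tag{1.3}$$
where
$$S^{(A)}(\tilde M)=\sum_{r,s}\tfrac1n\operatorname{tr}(B_s^*B_r\tilde M)A_rA_s^*,\qquad S^{(B)}(M)=\sum_{r,s}\tfrac1n\operatorname{tr}(A_rA_s^*M)B_s^*B_r .$$
In particular, $\mathcal S(\operatorname{Id})=\sum_ah_a^2=\operatorname{diag}(\mathbb E\mathbf S,\mathbb E\tilde{\mathbf S})$. The Hilbert–Schmidt norm of $\mathcal S$ as an operator on $(\mathbb C^{N\times N},\|\cdot\|_F)$ is written $\|\mathcal S\|_{\mathrm{HS}}$.

### 1.2 Deterministic equivalents

Degenerate models are allowed here, so it is convenient to define the deterministic equivalents through the following known result. It combines Lemma 5.4 and Theorem 5.7 of Haagerup and Thorbjørnsen (2005) with the uniqueness theorem of Helton et al. (2007).

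**1.1 Theorem (Matrix Dyson equation).** *Let $(H_k)$ be finitely many Hermitian matrices and $\mathcal S(L)=\sum_kH_kLH_k$. Let $(s_k)$ be free standard semicircular elements with respect to a trace $\varphi$, and put $H_{\mathrm{free}}=\sum_kH_k\otimes s_k$. For a matrix $\Lambda$ with $\operatorname{Im}\Lambda\succ0$, define*
$$\Pi(\Lambda)=(\mathrm{id}\otimes\varphi)\big[(H_{\mathrm{free}}-\Lambda\otimes1)^{-1}\big].$$

*a) The matrix $\Pi(\Lambda)$ is the unique solution with positive definite imaginary part of*
$$-\Pi^{-1}=\Lambda+\mathcal S(\Pi). \tag{1.4}$$

*b) Let $\mathbf H^{[m]}=\sum_kH_k\otimes\Gamma_k$, where the $\Gamma_k$ are independent $(m\times m)$ GUE matrices with entry variance $1/m$. Then*
$$\mathbb E\,(\mathrm{id}\otimes\tfrac1m\operatorname{tr})\big[(\mathbf H^{[m]}-\Lambda\otimes\operatorname{Id}_m)^{-1}\big]\xrightarrow{m\to\infty}\Pi(\Lambda).$$

For the model (1.1), let $W_{\mathrm{free}}$ be the upper right block of $H_{\mathrm{free}}$. Define $T(z)$ and $\tilde T(z)$ by applying $\mathrm{id}\otimes\varphi$ to the resolvents of $W_{\mathrm{free}}W_{\mathrm{free}}^*$ and $W_{\mathrm{free}}^*W_{\mathrm{free}}$. Let $\nu$ be the probability measure with $\mathbf s_\nu=\frac1n\operatorname{tr}\tilde T$.

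For $\zeta\in\mathbb C^+$, one has $\Pi(\zeta)=\zeta\operatorname{diag}(T(\zeta^2),\tilde T(\zeta^2))$. Equation (1.4) then becomes
$$T(z)=-\frac1z\Big(\operatorname{Id}_d+\sum_{r,s}\delta^{(B)}_{r,s}A_rA_s^*\Big)^{-1},\qquad \tilde T(z)=-\frac1z\Big(\operatorname{Id}_n+\sum_{r,s}\delta^{(A)}_{r,s}B_s^*B_r\Big)^{-1},$$
with $\delta^{(A)}_{r,s}=\frac1n\operatorname{tr}(A_rA_s^*T)$ and $\delta^{(B)}_{r,s}=\frac1n\operatorname{tr}(B_s^*B_r\tilde T)$. This is the dual system of Deitmar (2026). For $z\in\mathbb C^+$ and linearly independent families, $\operatorname{Im}\delta^{(A)}$ and $\operatorname{Im}\delta^{(B)}$ are positive definite. By Theorem 1.1 of that paper, $T$, $\tilde T$ and $\nu$ thus agree with its deterministic equivalents whenever those are defined.

### 1.3 Intrinsic freeness and related work

The closest general results are those on intrinsic freeness. Bandeira et al. (2023, Theorem 2.8) compare the expected resolvent of a Gaussian matrix with $\Pi$ in terms of the spectral norm of the covariance matrix of its entries. Brailovskaya and van Handel (2024) prove universality in terms of the largest independent summand; see also Tropp (2026). Under the assumptions of this paper, neither parameter need be small, even for $R=1$.

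The proof of Theorem 3.1 adapts the interpolation of Bandeira et al. (2023), including their reduction to crossing terms, which goes back to Tropp (2018). The difference is that the crossings are estimated by $\|\mathcal S\|_{\mathrm{HS}}^2$, and hence by a rank.

It is well known that random matrices acting on different tensor factors are classically independent rather than free (cf. Nechita and Park, 2025). This is the mechanism behind the main lower bound. The rescaling in Section 9 is a regularized form of operator scaling (Gurvits, 2004), which Mai and Speicher (2024) connected with matrix-valued semicircular elements. Dimension-free spectral laws for $R=1$ and $B_1=\operatorname{Id}$ are given by Cheng (2026).

## 2 Main results

**2.1 Assumption (Conditions used below).** Each result states which of these conditions it requires.

- **(B1)** $d/n\le c_*$.
- **(B2)** $\|\mathbb E\mathbf S\|\le1$ and $\|\mathbb E\tilde{\mathbf S}\|\le1$.
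- **(B3)** $\mathbb E|\mathbf X_{i,j}|^6\le C_6$ for all $i,j$.
- **(B4)** At least one of the families $(A_r)$ and $(B_r)$ has a common orthonormal eigenbasis.

Set $\varrho=R$ if (B4) holds and $\varrho=R^2$ otherwise.

**2.2 Remark (Discussion of assumptions).** Conditions (B1) and (B3) are those of Deitmar (2026). The norm assumption made there gives $\|\mathbb E\mathbf S\|\le\sigma^4$ and $\|\mathbb E\tilde{\mathbf S}\|\le c_*\sigma^4$. It therefore implies (B2) after $\mathbf Y$ is divided by a constant. Condition (B2) places no restriction on $R$. No non-degeneracy or identifiability condition is needed.

**2.3 Definition (Spectral domain).** For fixed $0<\eta<\kappa$, let $\mathbb D=\mathbb D(\eta,\kappa)=\{z:\operatorname{Im}z\ge\eta,\ |z|\le\kappa\}$.

**2.4 Theorem (Lower bounds).** *There is a constant $c=c(\eta,\kappa)>0$ for which the following holds. All models below have $d=n$, have $R$ summands and satisfy (B2).*

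*a) For all $n,R\ge4$, there is a model such that, for every realization of $\mathbf X$,*
$$\sup_{\mathbb D}|\mathbf s_{\hat\nu}-\mathbf s_\nu|\ge c\min\Big(\frac{R^2}n,1\Big)\qquad\text{and}\qquad d_K(\hat\nu,\nu)\ge\frac1{64}\min\Big(\frac{R^2}n,1\Big).$$

*b) For all $R\le n$, there is a model with diagonal $A_r$ and $B_r$ such that*
$$\sup_{\mathbb D}|\mathbb E\mathbf s_{\hat\nu^{(\mathbf Z)}}-\mathbf s_\nu|\ge c\,\frac Rn\qquad\text{and}\qquad\mathbb E\,d_K(\hat\nu^{(\mathbf Z)},\nu)\ge e^{-4}\frac Rn .$$

*c) For all $R\le n$, there is a model such that, for $\mathbf X$ with Rademacher entries,*
$$\sup_{\mathbb D}\operatorname{Var}(\mathbf s_{\hat\nu^{(\mathbf Z)}})^{1/2}\ge c\,\frac Rn\qquad\text{and}\qquad\sup_{\mathbb D}|\mathbb E\mathbf s_{\hat\nu}-\mathbb E\mathbf s_{\hat\nu^{(\mathbf Z)}}|\ge c\,\frac Rn .$$

**2.5 Theorem (Matching upper bounds).** *Suppose (B2) and (B3) hold. There is a constant $\mathcal C=\mathcal C(C_6,\eta,\kappa)$ such that, for all $d,n,R$ and all deterministic $M$ with $\|M\|\le1$,*
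$$\mathbb E\Big[\sup_{\mathbb D}\big|\tfrac1n\operatorname{tr}M(\mathbf R-\mathbb E\mathbf R)\big|^2\Big]^{1/2}\le\mathcal C\frac Rn,$$
$$\sup_{\mathbb D}\big|\tfrac1n\operatorname{tr}M(\mathbb E\mathbf R-\mathbb E\mathbf R^{(\mathbf Z)})\big|\le\mathcal C\frac Rn,$$
$$\sup_{\mathbb D}\big|\tfrac1n\operatorname{tr}M(\mathbb E\mathbf R^{(\mathbf Z)}-T)\big|\le\mathcal C\frac\varrho n .$$
*The same bounds hold for $\tilde{\mathbf R}$ and $\tilde T$.*

For $d=n$, the total error is also trivially at most $2/\eta$. Its worst-case order under (B2) and (B3) is therefore $\min(R^2/n,1)$ in general and $\min(R/n,1)$ under (B4). Here $C_6\ge6$, so that Gaussian noise is admitted.

**2.6 Theorem (Arbitrary coefficient matrices).** *Suppose (B1) and (B3) hold. There is a constant $\mathcal C=\mathcal C(c_*,C_6)$ such that, for all matrices $A_1,\dots,A_R,B_1,\dots,B_R$,*
$$\mathbb E\,d_K(\hat\nu,\nu)\le\mathcal C\,(\varrho/n)^{1/33}.$$

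The exponent $1/33$ is not claimed to be optimal. The resulting range of $R$ is optimal.

**2.7 Corollary (Exact thresholds).** *Let $d=n$, let $(R_n)$ be positive integers, and let $(\mathbf X_n)$ satisfy (B3) with a fixed constant.*

*a) The supremum of $\mathbb E\,d_K(\hat\nu,\nu)$ over all coefficient families with $R_n$ summands tends to zero if and only if $R_n=o(\sqrt n)$.*

*b) The supremum over those families satisfying (B4) tends to zero if $R_n=o(n)$. For standard complex Gaussian noise, this condition is also necessary.*

**2.8 Remark (The extremal example).** Let $k$ be even with $k^2\le n$. Let $\mathbf X'$ and $\mathbf X''$ be two $(\frac k2\times k)$-submatrices of $\mathbf X$ with disjoint rows and disjoint columns. Define
$$\mathbf W_0=\frac1{\sqrt k}\begin{pmatrix}\mathbf X'\otimes\operatorname{Id}_k\\ \operatorname{Id}_k\otimes\mathbf X''\end{pmatrix}\in\mathbb C^{k^2\times k^2},\qquad \mathbf Y=\sqrt n\,\operatorname{diag}(\mathbf W_0,0). \tag{2.1}$$
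This model has $2k$ summands, because
$$\mathbf X'\otimes\operatorname{Id}_k=\sum_{r\le k}(\operatorname{Id}_{k/2}\otimes e_r)\,\mathbf X'\,(\operatorname{Id}_k\otimes e_r)^\top,$$
and similarly for the second block.

Take $n=k^2$, so that $R=2\sqrt n$. Then $\sum_rA_rA_r^*$, $\sum_rB_r^*B_r$ and the Gram matrices of both families are positive multiples of the identity, so the model is not degenerate. Section 7 shows that $\nu$ is the Marchenko–Pastur law $\nu_{\mathrm{MP}}$ on $[0,4]$ and that $T=\tilde T=\mathbf s_{\nu_{\mathrm{MP}}}\operatorname{Id}$. On the other hand,
$$\tilde{\mathbf S}=\tfrac1k\mathbf X'^*\mathbf X'\otimes\operatorname{Id}_k+\operatorname{Id}_k\otimes\tfrac1k\mathbf X''^*\mathbf X''.$$
For Gaussian noise, $\hat\nu$ therefore converges to the classical convolution of two free Poisson laws of rate $\frac12$, whereas $\nu_{\mathrm{MP}}$ is their free convolution. The true limit has an atom of mass $\frac14$ at zero and upper edge $3+2\sqrt2$.

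Replacing $\operatorname{Id}_k\otimes\mathbf X''$ by $\mathbf X''\otimes\operatorname{Id}_k$ leaves $T,\tilde T,\delta^{(A)},\delta^{(B)}$ unchanged, but changes the limit of $\hat\nu$ to $\nu_{\mathrm{MP}}$. At $R=2\sqrt n$, no formula in terms of these quantities can thus describe the spectrum.

## 3 Supporting theorems

In Sections 3–6, $K$ and $\Lambda$ are deterministic $(N\times N)$-matrices with $\|K\|\le1$ and $\operatorname{Im}\Lambda\succeq\eta$, where $\eta\in(0,1]$. Then $\|(H-\Lambda)^{-1}\|\le\eta^{-1}$ for every Hermitian $H$. Put
$$f(\mathbf X)=\operatorname{tr}K(\mathbf H-\Lambda)^{-1}.$$
From now on, $C$ denotes constants that depend only on $C_6$.

The first theorem applies to every centered Hermitian Gaussian matrix.

**3.1 Theorem (Bias in the Gaussian case).** *In the setting of Theorem 1.1, with iid real standard Gaussians $g_k$,*
$$\Big|\mathbb E\operatorname{tr}K\Big(\sum_kg_kH_k-\Lambda\Big)^{-1}-\operatorname{tr}K\Pi(\Lambda)\Big|\le8\,\|\mathcal S\|_{\mathrm{HS}}^2\,\eta^{-5}.$$

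**3.2 Theorem (Concentration).** *If (B2) and (B3) hold, then $\operatorname{Var}f(\mathbf X)\le CR^2\eta^{-6}$.*

The next theorem requires neither the third moments nor the second moments $\mathbb E\mathbf X_a^2$ to match those of $\mathbf Z$.

**3.3 Theorem (Universality).** *If (B2) and (B3) hold and $K,\Lambda$ are block diagonal, then*
$$|\mathbb Ef(\mathbf X)-\mathbb Ef(\mathbf Z)|\le CR\,\eta^{-11}.$$

## 4 Proof of Theorem 3.1

One lemma is needed. All lemmas are proved in Section 10.

**4.1 Lemma (Crossing bound).** *One has $\|\mathcal S\|_{\mathrm{HS}}^2=\sum_{k,l}(\operatorname{tr}H_kH_l)^2$. For all matrices $L_1,\dots,L_4$,*
$$\Big|\sum_{k,l}\operatorname{tr}(H_kL_1H_lL_2H_kL_3H_lL_4)\Big|\le\|\mathcal S\|_{\mathrm{HS}}^2\prod_{j=1}^4\|L_j\|.$$

Write $\gamma=\|\mathcal S\|_{\mathrm{HS}}^2$.

i) *Doubling the dimension.* Let $\varsigma_0=\operatorname{Id}_2$ and let $\varsigma_1,\varsigma_2,\varsigma_3$ be the Pauli matrices, with $\varsigma_3$ diagonal. For $t\in[0,1]$, set $v_0=v_3=\frac{1+t}4$ and $v_1=v_2=\frac{1-t}4$. With $J_{kp}=H_k\otimes\varsigma_p$ and iid standard Gaussians $g=(g_{kp})$, define
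$$G=\Big(\sum_{k,p}\sqrt{v_p}\,g_{kp}J_{kp}-\Lambda\otimes\operatorname{Id}_2\Big)^{-1},\qquad\psi(t)=\tfrac12\mathbb E\operatorname{tr}(K\otimes\operatorname{Id}_2)G .$$
At $t=1$, the Gaussian sum is a direct sum of two copies of $\sum_kg_kH_k$. At $t=0$, it is distributed as $\mathbf H^{[2]}$. With $\tilde G=G(K\otimes\operatorname{Id}_2)G$, Gaussian integration by parts gives
$$\psi'(t)=\tfrac12\sum_{k,p}v_p'\,\mathbb E\operatorname{tr}(\tilde GJ_{kp}GJ_{kp}). \tag{4.1}$$

ii) *Reduction to crossings.* Conjugation by $\operatorname{Id}\otimes\varsigma_p$ only changes the signs of some of the $g_{kq}$. Hence $\mathbb EG$ commutes with $\operatorname{Id}\otimes\varsigma_p$, and $J_{kp}(\mathbb EG)J_{kp}$ does not depend on $p$. Since $\sum_pv_p'=0$, the factor $G$ in (4.1) may be replaced by $G-\mathbb EG$.

The Gaussian covariance identity states that
$$\mathbb E[f_1f_2]-\mathbb Ef_1\,\mathbb Ef_2=\int_0^1\sum_{l,q}\mathbb E\big[(\partial_{lq}f_1)(g)\,(\partial_{lq}f_2)(g^s)\big]ds,$$
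where $g^s=sg+\sqrt{1-s^2}\,g'$ and $g'$ is an independent copy of $g$. Apply it entrywise, and write $G_s$ for $G$ evaluated at $g^s$. This gives
$$\psi'(t)=\tfrac12\sum_{p,q}v_p'v_q\int_0^1\mathbb E\sum_{k,l}\operatorname{tr}\big[(GJ_{lq}\tilde G+\tilde GJ_{lq}G)J_{kp}G_sJ_{lq}G_sJ_{kp}\big]ds.$$
Absorb the Pauli matrices into the neighboring factors. Lemma 4.1 for the family $(H_k\otimes\operatorname{Id}_2)$ then bounds each of the two sums over $k,l$ by $4\gamma\eta^{-5}$. Since $\sum_p|v_p'|=\sum_qv_q=1$, it follows that $|\psi(1)-\psi(0)|\le4\gamma\eta^{-5}$.

iii) *Iteration.* The doubled family $(\frac12J_{kp})$ has the same value of $\gamma$, because $\operatorname{tr}\varsigma_p\varsigma_q=2\cdot\mathbb 1_{p=q}$. The $j$-fold tensor products of the $\varsigma_p/\sqrt2$ form an orthonormal basis of the Hermitian matrices, so $j$ doublings produce $\mathbf H^{[2^j]}$. The numbers
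$$\psi_j=2^{-j}\,\mathbb E\operatorname{tr}(K\otimes\operatorname{Id})(\mathbf H^{[2^j]}-\Lambda\otimes\operatorname{Id})^{-1}$$
thus satisfy $|\psi_j-\psi_{j+1}|\le2^{-j}\cdot4\gamma\eta^{-5}$. Sum over $j\ge0$ and apply Theorem 1.1(b). ∎

## 5 Proof of Theorem 3.2

The number of summands enters the upper bounds only through the following lemma.

**5.1 Lemma (Dimension-free sums).** *Suppose (B2) holds.*

*a) One has $\sum_a\operatorname{tr}h_a^4\le2R$ and $\sum_a(\operatorname{tr}h_a^2)^2\le4R^2$.*

*b) For all $L,L'\in\mathbb C^{N\times N}$,*
$$\sum_a|\operatorname{tr}E_aL|^2\le2R^2\|L\|^2,\qquad\sum_a|\operatorname{tr}E_aLE_aL'|\le2R\,\|L\|\,\|L'\|.$$
*The same bounds hold with $E_a^*$ in place of $E_a$.*

*c) One has $\|\mathcal S\|_{\mathrm{HS}}^2\le2\varrho$.*

Let $G=(\mathbf H-\Lambda)^{-1}$. Let $G_a^0$ and $G_a'$ be the resolvents obtained when $\mathbf X_a$ is replaced by zero and by an independent copy $\mathbf X_a'$, respectively. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and the resolvent identity give
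$$\operatorname{Var}f\le\sum_a\mathbb E|\operatorname{tr}K(G-G_a^0)|^2=\sum_a\mathbb E|\operatorname{tr}KG\Delta_a(\mathbf X_a)G_a^0|^2.$$
Replace both resolvents in the last trace by $G_a'$. By the resolvent identity and (1.2), the trace changes by at most
$$\eta^{-3}|\mathbf X_a|\big(|\mathbf X_a|+2|\mathbf X_a'|\big)\operatorname{tr}h_a^2 .$$
The matrix $G_a'$ is independent of $\mathbf X_a$ and has the law of $G$. Therefore
$$\operatorname{Var}f\le4\,\mathbb E\sum_a\big(|\operatorname{tr}E_aGKG|^2+|\operatorname{tr}E_a^*GKG|^2\big)+C\eta^{-6}\sum_a(\operatorname{tr}h_a^2)^2.$$
By Lemma 5.1, the right-hand side is at most $CR^2\eta^{-6}$. ∎

## 6 Proof of Theorem 3.3

Third moments are removed by a symmetry argument that involves two entries at a time. The next lemma makes the resulting double sum manageable.

**6.1 Lemma (Products of three increments).** *Suppose (B2) holds. Fix a Hermitian matrix $H$, a position $a$, and $\Delta=\Delta_a(x)$ with $|x|\le1$. There are numbers $\xi_b\ge0$, depending continuously on $H$ and $x$, with*
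$$\sum_b\xi_b^2\le20\,\eta^{-4}\operatorname{tr}h_a^4$$
*and the following property. For any position $b$, any $y\in\mathbb C$ and any $|x'|\le1$, put $\hat G=(H+\Delta_b(y)-\Lambda)^{-1}$ and $\Delta'=\Delta_b(x')$. Then each of*
$$\Delta\hat G\Delta'\hat G\Delta,\qquad\Delta\hat G\Delta\hat G\Delta',\qquad\Delta'\hat G\Delta\hat G\Delta,\qquad\eta\,\Delta\hat G\Delta\hat GK\hat G\Delta'$$
*has Frobenius norm at most $2\eta^{-2}(1+|y|)^2\xi_b$.*

i) *Random signs.* For $t\in[-1,1]$, let $\mathbf X^t$ be obtained by multiplying the entries of $\mathbf X$ by independent signs of mean $t$. Then $\psi(t)=\mathbb Ef(\mathbf X^t)$ is a polynomial. Conjugation by $\operatorname{diag}(\operatorname{Id}_d,-\operatorname{Id}_n)$ shows that $f(-X)=f(X)$. Hence $\psi$ is even, and
$$|\mathbb Ef(\mathbf X)-\mathbb Ef(\mathbf X^0)|\le\tfrac12\sup_t|\psi''(t)|. \tag{6.1}$$

Let $(x_a)$ be an independent copy of $\mathbf X$. For $a\ne b$, let $f_{ab}(u,v)$ be the value of $f$ at $\mathbf X^t$ with the entries $a,b$ replaced by $ux_a,vx_b$. Differentiating the sign probabilities gives
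$$\psi''(t)=\sum_{a\ne b}\frac14\sum_{u,v=\pm1}uv\,\mathbb Ef_{ab}(u,v).$$
Since the entries are centered, $\partial_u\mathbb Ef_{ab}(0,v)=0$ for all $v$ and $\partial_v\mathbb Ef_{ab}(u,0)=0$ for all $u$. Apply Taylor's formula
$$\tfrac12\big(g(1)-g(-1)\big)=g'(0)+\tfrac14\int_{-1}^1(1-|u|)^2g'''(u)\,du$$
in both variables. Only the term with $\partial_u^3\partial_v^3$ remains, with total weight $1/36$.

Moreover, $\partial_u^3\partial_v^3f_{ab}=36\sum_w\Theta_w$. Here $w$ runs over the 20 words with three letters $a$ and three letters $b$, and
$$\Theta_w=\operatorname{tr}\big(K\hat G\Delta_{w_1}\hat G\Delta_{w_2}\cdots\hat G\Delta_{w_6}\hat G\big),$$
where $\Delta_a=\Delta_a(x_a)$ and $\hat G$ is the resolvent in $f_{ab}(u,v)$. Thus
$$|\psi''(t)|\le\sup_{u,v\in[-1,1]}\sum_{a\ne b}\sum_w\mathbb E|\Theta_w|. \tag{6.2}$$

ii) *Summation over pairs.* Fix $t,u,v$. For each $a$, apply Lemma 6.1 to the linearization of $\mathbf X^t$ with entry $a$ replaced by $ux_a$, taking $x=x_a/|x_a|$ (or $x=0$ if $x_a=0$). Denote the resulting numbers by $\xi_{ab}$. They depend only on $\mathbf X^t$ and $x_a$. The resolvent $\hat G$ corresponds to $y=vx_b-\mathbf X_b^t$.

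Split the cyclic product $\Theta_w$ into two groups of three increments.

- If $w$ is neither $aaabbb$ nor $bbbaaa$, use $w_1w_2w_3$ and $w_4w_5w_6$.
- Otherwise use $w_2w_3w_4$ and $w_5w_6w_1$. The second group then contains $K$ and is of the fourth type in Lemma 6.1, up to the factor $\eta$.

In both cases, one group has exactly two letters $a$ and the other has exactly two letters $b$. Put $\omega(x)=|x|^3(3+|x|)^2$. On the event $\{|\mathbf X_a^t|\le2,\ |\mathbf X_b^t|\le2\}$, the Cauchy–Schwarz inequality and Lemma 6.1 give
$$|\Theta_w|\le4\eta^{-7}\,\omega(x_a)\,\omega(x_b)\,\xi_{ab}\,\xi_{ba}.$$
This event has probability at least $9/16$. It is independent of $\Theta_w$, which does not involve $\mathbf X_a^t$ or $\mathbf X_b^t$. Using $2\xi_{ab}\xi_{ba}\le\xi_{ab}^2+\xi_{ba}^2$ and the independence of $x_b$ from $(x_a,\xi_{ab})$, one obtains
$$\sum_{a\ne b}\sum_w\mathbb E|\Theta_w|\le C\eta^{-7}\sum_a\mathbb E\Big[\omega(x_a)\sum_b\xi_{ab}^2\Big]\le C\eta^{-11}\sum_a\operatorname{tr}h_a^4\le CR\eta^{-11}.$$
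By (6.1) and (6.2), it remains to compare $\mathbf X^0$ with $\mathbf Z$.

iii) *Symmetric entries.* Let $\mathbf U^t$ be the matrix whose entries are taken independently from $\mathbf X^0$ with probability $t$, and from $\mathbf Z$ otherwise. The derivative $\frac d{dt}\mathbb Ef(\mathbf U^t)$ is the sum over $a$ of the change in $\mathbb Ef(\mathbf U^t)$ when entry $a$ is switched from $\mathbf Z_a$ to $\mathbf X_a^0$.

Let $G_a^0$ be the resolvent of $\mathbf U^t$ with entry $a$ set to zero. The resolvent $G_a^x$ with that entry set to $x$ satisfies
$$G_a^x=\sum_{j=0}^3\big(-G_a^0\Delta_a(x)\big)^jG_a^0+\big(G_a^0\Delta_a(x)\big)^4G_a^x .$$
The odd terms have mean zero by symmetry. The last term contributes at most $\eta^{-5}|x|^4\operatorname{tr}h_a^4$ to $f$. The term $j=0$ and the terms containing $|x|^2$ cancel in the comparison. With $\theta_a=\mathbb E\mathbf X_a^2$, what remains is
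$$\theta_a\,\mathbb E\operatorname{tr}(KG_a^0E_aG_a^0E_aG_a^0)+\bar\theta_a\,\mathbb E\operatorname{tr}(KG_a^0E_a^*G_a^0E_a^*G_a^0).$$

Now replace $G_a^0$ by the resolvent $G$ of $\mathbf U^t$, using a Taylor expansion in the entry $\mathbf U_a^t$. The linear term has mean zero. By Hölder's inequality and $\|E_a\|_4\le\|h_a\|_4$, the remainder has mean at most $C\eta^{-5}\operatorname{tr}h_a^4$. Since $G$ does not depend on $a$ and $|\theta_a|\le1$, Lemma 5.1(a) and (b) give
$$\Big|\frac d{dt}\mathbb Ef(\mathbf U^t)\Big|\le4R\eta^{-3}+CR\eta^{-5}.$$
Integration over $t\in[0,1]$ finishes the proof. ∎

## 7 Proof of Theorem 2.4

i) *The deterministic equivalent.* Suppose $\mathbb E\mathbf S=\mathbb E\tilde{\mathbf S}=\operatorname{diag}(\operatorname{Id}_p,0)$, which implies (B2). Then $P=\sum_kH_k^2$ is a projection, so $H_k=PH_kP$. Consequently, $\mathcal S(P)=P$ and $\mathcal S(\operatorname{Id}-P)=0$.

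If $\mathbf s$ is the Stieltjes transform of the semicircle law, then $\mathbf s(\zeta)P-\zeta^{-1}(\operatorname{Id}-P)$ solves (1.4) for $\Lambda=\zeta$. Since $\mathbf s(\zeta)=\zeta\,\mathbf s_{\nu_{\mathrm{MP}}}(\zeta^2)$, uniqueness gives
$$\nu=\tfrac pn\nu_{\mathrm{MP}}+\big(1-\tfrac pn\big)\delta_0. \tag{7.1}$$

ii) *Proof of (a).* Let $k$ be the largest even integer not exceeding $\min(R/2,\sqrt n)$. Then
$$\frac{k^2}n\ge\frac1{16}\min\Big(\frac{R^2}n,1\Big),$$
and the model (2.1) has $2k\le R$ summands. Independence of the entries gives $\mathbb E\mathbf W_0\mathbf W_0^*=\mathbb E\mathbf W_0^*\mathbf W_0=\operatorname{Id}_{k^2}$. If $\hat\nu_0$ is the eigenvalue distribution of $\mathbf W_0^*\mathbf W_0$, then (7.1) yields
$$\hat\nu-\nu=\frac{k^2}n(\hat\nu_0-\nu_{\mathrm{MP}}).$$
The kernel of $\mathbf W_0$ contains $\ker\mathbf X'\otimes\ker\mathbf X''$, which has dimension at least $k^2/4$. Hence $\hat\nu_0(\{0\})\ge\frac14$ for every realization. As $\nu_{\mathrm{MP}}$ has no atom, the Kolmogorov bound follows.

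For the other bound, it suffices to show that $\sup_{\mathbb D}|\mathbf s_\mu-\mathbf s_{\nu_{\mathrm{MP}}}|$ is bounded away from zero over all probability measures $\mu$ with $\mu(\{0\})\ge\frac14$. Otherwise, Helly's theorem would give a vague limit with an atom at zero whose Stieltjes transform equals $\mathbf s_{\nu_{\mathrm{MP}}}$ on $\mathbb D$. Since $\mathbb D$ has non-empty interior, this limit would equal $\nu_{\mathrm{MP}}$, a contradiction.

iii) *Proof of (b).* Take $A_r=\sqrt n\,e_re_r^\top$ and $B_r=e_re_r^\top$. By (7.1),
$$\mathbb E\hat\nu^{(\mathbf Z)}-\nu=\tfrac Rn(\nu_{\exp}-\nu_{\mathrm{MP}}),$$
where $\nu_{\exp}$ is the standard exponential law. The two laws have different Stieltjes transforms on $\mathbb D$, and their masses on $(4,\infty)$ differ by $e^{-4}$.

iv) *Proof of (c).* Take $A_r=\sqrt n\,e_re_1^\top$ and $B_r=e_1e_r^\top$. Then (B2) holds and
$$\mathbf s_{\hat\nu}(z)=\frac Rn\,\frac1{|\mathbf X_{1,1}|^2-z}-\frac{n-R}{nz}.$$
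The variable $|\mathbf X_{1,1}|^2$ has law $\nu_{\exp}$ in the Gaussian case and equals one in the Rademacher case. Both claims follow. ∎

## 8 Proof of Theorem 2.5

For $z\in\mathbb D(\eta/2,\kappa+\eta)$, let $\zeta\in\mathbb C^+$ be its square root. Then $\operatorname{Im}\zeta\ge\operatorname{Im}z/(2|z|^{1/2})$, which is bounded below in terms of $\eta$ and $\kappa$.

Choose $\Lambda=\zeta$ and $K=\operatorname{diag}(M,0)$, so that
$$f(\mathbf X)=\zeta\operatorname{tr}M\mathbf R(z),\qquad\operatorname{tr}K\Pi(\zeta)=\zeta\operatorname{tr}MT(z).$$
Theorems 3.1–3.3 and Lemma 5.1(c) give the three bounds at each such $z$. To move the supremum inside the first expectation, apply the mean value inequality on discs of radius $\eta/2$ to the squared modulus of the holomorphic function $\operatorname{tr}M(\mathbf R-\mathbb E\mathbf R)$. For $\tilde{\mathbf R}$, take $K=\operatorname{diag}(0,M)$. ∎

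The same results with $K=\operatorname{Id}$ give a bound for later use. Under (B2) and (B3), for block diagonal $\Lambda$ with $\operatorname{Im}\Lambda\succeq y>0$,
$$\mathbb E\big|\operatorname{tr}(\mathbf H-\Lambda)^{-1}-\operatorname{tr}\Pi(\Lambda)\big|\le C\varrho\,\min(y,1)^{-11}. \tag{8.1}$$

## 9 Proof of Theorem 2.6

Let $\mu$ be the probability measure with $\mathbf s_\mu(\zeta)=\frac1N\operatorname{tr}\Pi(\zeta)$. For $x\ge0$, put $F(x)=\mu((x,\infty))$, and let $\hat F(x)$ be the proportion of eigenvalues of $\mathbf H$ that exceed $x$. Then
$$F(x)=\tfrac nN\,\nu((x^2,\infty)),\qquad\hat F(x)=\tfrac nN\,\hat\nu((x^2,\infty)).$$
By (B1), it suffices to bound $\mathbb E\sup_{x\ge0}|\hat F(x)-F(x)|$.

Three lemmas are used. The first is a consequence of the analysis of the saturated self-energy operator in Ajanki et al. (2019). Its short proof is included.

**9.1 Lemma (Density bound).** *For every model, $\mu$ has a density on $(0,\infty)$ that is bounded by $1/x$.*

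**9.2 Lemma (Solutions on the imaginary axis).**

*a) If $P\succ0$, then $\Pi(\mathrm iP)=\mathrm i\Omega$, where $\Omega\succ0$ and $\Omega^{-1}=P+\mathcal S(\Omega)$.*

*b) If $\mathcal S(\operatorname{Id})=\operatorname{Id}-D$ with $D\succeq0$, then $\operatorname{Im}\operatorname{tr}\Pi(\mathrm iD+\mathrm i\varepsilon)\le2N$ for every $\varepsilon>0$.*

**9.3 Lemma (Counting positive eigenvalues).** *For $\varepsilon\in(0,1)$, define*
$$\mathcal I[g]=\frac12+\frac1\pi\operatorname{Re}\Big(\varepsilon g(\varepsilon)+\int_\varepsilon^{1/\varepsilon}g(y)\,dy\Big).$$
*Let $L$ be a Hermitian $(m\times m)$-matrix and $g(y)=\frac1m\operatorname{tr}(L-\mathrm iy)^{-1}$. The proportion of positive eigenvalues of $L$ differs from $\mathcal I[g]$ by at most*
$$\varepsilon\operatorname{Im}g(\varepsilon)+\varepsilon\big(\tfrac1m\operatorname{tr}L^2\big)^{1/2}.$$

The theorem is trivial for $\varrho\ge N$. Assume $\varrho<N$, set $\varepsilon=(\varrho/N)^{1/11}$, and fix $x>0$.

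i) *Rescaling.* By Lemma 9.2(a), one has $\Pi(\mathrm ix)=\mathrm iQ^2$ with $Q\succ0$ and
$$Q^{-2}=x+\mathcal S(Q^2). \tag{9.1}$$
In particular, $Q=\operatorname{diag}(Q_1,Q_2)$ is block diagonal. The matrix $\mathbf H'=Q\mathbf HQ$ is the linearization of the model with coefficients $Q_1A_r$ and $B_rQ_2$, which again has $R$ summands. Its objects are marked with a prime.

With $D=xQ^2$, equation (9.1) gives
$$\mathcal S'(\operatorname{Id})=Q\mathcal S(Q^2)Q=\operatorname{Id}-D .$$
Hence $0\prec D\preceq\operatorname{Id}$, and the new model satisfies (B2).

It also inherits (B4). Indeed, $Q_2^{-2}$ is a linear combination of $\operatorname{Id}$ and the $B_s^*B_r$, so $Q_2$ is diagonal in any common orthonormal eigenbasis of the $B_r$. The same holds for $Q_1$ and the $A_r$.

ii) *Inertia.* Let $w\in[\frac12,2]$. Since $\mathbf H'-wD=Q(\mathbf H-wx)Q$, Sylvester's law of inertia shows that the proportion of positive eigenvalues of $\mathbf H'-wD$ is $\hat F(wx)$. Also, $\frac1N\mathbb E\operatorname{tr}(\mathbf H'-wD)^2\le5$. Define
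$$\hat g_w(y)=\tfrac1N\operatorname{tr}(\mathbf H'-wD-\mathrm iy)^{-1},\qquad g_w(y)=\tfrac1N\operatorname{tr}\Pi'(wD+\mathrm iy).$$
Lemma 9.3 gives
$$\mathbb E\big|\hat F(wx)-\mathcal I[\hat g_w]\big|\le\varepsilon\,\mathbb E\operatorname{Im}\hat g_w(\varepsilon)+3\varepsilon.$$

Apply the same argument to $\mathbf H^{[m]}$ with the scaling $Q\otimes\operatorname{Id}_m$, take expectations, and let $m\to\infty$. By Theorem 1.1(b), and because $\mu$ has no atom at $wx$,
$$\big|F(wx)-\mathcal I[g_w]\big|\le\varepsilon\operatorname{Im}g_w(\varepsilon)+3\varepsilon .$$
Finally, (8.1) for the rescaled model gives $\mathbb E|\hat g_w(y)-g_w(y)|\le C\varepsilon^{11}\min(y,1)^{-11}$. These three bounds combine to
$$\mathbb E|\hat F(wx)-F(wx)|\le C\varepsilon+2\varepsilon\operatorname{Im}g_w(\varepsilon). \tag{9.2}$$

iii) *Averaging over $w$.* The function $w\mapsto\operatorname{Im}g_w(\varepsilon)$ is defined on the closed upper half-plane. It is non-negative, bounded and continuous there, and harmonic in the interior. The Poisson formula and Lemma 9.2(b) yield
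$$\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}g_w(\varepsilon)}{1+w^2}\,dw=\operatorname{Im}g_{\mathrm i}(\varepsilon)\le2 .$$
Integrating (9.2) therefore gives
$$\int_{1/2}^2\mathbb E|\hat F(wx)-F(wx)|\,dw\le C\varepsilon. \tag{9.3}$$

iv) *Uniformity in $x$.* By Lemma 9.1, the map $w\mapsto F(wx)$ is $2$-Lipschitz on $[\frac12,2]$. Put $\vartheta=|\hat F(x)-F(x)|$. Since $\hat F$ is monotone, $|\hat F(wx)-F(wx)|\ge\vartheta/2$ on one of the intervals $[1-\vartheta/4,1]$ and $[1,1+\vartheta/4]$. Thus (9.3) implies
$$\mathbb E|\hat F(x)-F(x)|^2\le C\varepsilon .$$
The constant does not depend on $x>0$. By right-continuity, the bound also holds at $x=0$.

The function $F$ is continuous on $[0,\infty)$. For $p\in\mathbb N$, divide $[0,\infty)$ into at most $p$ intervals on each of which $F$ varies by at most $1/p$. Monotonicity and the last bound at the endpoints give
$$\mathbb E\sup_{x\ge0}|\hat F(x)-F(x)|\le\frac1p+(Cp\,\varepsilon)^{1/2}.$$
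For $p=\lceil\varepsilon^{-1/3}\rceil$, this is at most $C\varepsilon^{1/3}\le C(\varrho/n)^{1/33}$. ∎

### 9.1 Proof of Corollary 2.7

Sufficiency in both parts follows from Theorem 2.6. If $R_n^2/n$ stays bounded away from zero along a subsequence, then Theorem 2.4(a) bounds the supremum in (a) from below along that subsequence. Necessity in (b) follows in the same way from Theorem 2.4(b), applied with $\min(R_n,n)$ summands. ∎

## 10 Proofs of Lemmas

### 10.1 Proof of Lemma 4.1

The operator $\mathcal S$ is represented by the matrix $\sum_kH_k\otimes H_k^\top$. This matrix and $\mathbb T=\sum_kH_k\otimes H_k$ both have squared Frobenius norm $\sum_{k,l}(\operatorname{tr}H_kH_l)^2$.

Let $\mathbb F$ be the unitary that exchanges the two tensor factors, so that $\operatorname{tr}((L\otimes L')\mathbb F)=\operatorname{tr}LL'$. The sum in the lemma equals
$$\operatorname{tr}\big[\mathbb T\,(L_1\otimes L_3)\,\mathbb T\,(L_2\otimes L_4)\,\mathbb F\big].$$
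By the Cauchy–Schwarz inequality, its modulus is at most $\|\mathbb T\|_F^2\prod_j\|L_j\|$. ∎

### 10.2 Proof of Lemma 5.1

i) *A balanced representation.* The singular value decomposition of a tensor of rank at most $R$ gives
$$\frac1{\sqrt n}\sum_{r=1}^RA_r\otimes B_r=\sum_{r=1}^{R'}\lambda_r\check A_r\otimes\check B_r,\qquad R'\le R,\quad\lambda_1\ge\dots\ge\lambda_{R'}>0 .$$
The families $(\check A_r)$ and $(\check B_r)$ are Frobenius-orthonormal and lie in the spans of $(A_r)$ and $(B_r)$, respectively.

Let $U_i$ have columns $\sqrt{\lambda_r}\,\check A_re_i$, and let $V_j$ have rows $\sqrt{\lambda_r}\,e_j^\top\check B_r$. Then $W_{(i,j)}=U_iV_j$. The $(R'\times R')$-matrices $P_i=U_i^*U_i$ and $Q_j=V_jV_j^*$ satisfy
$$\sum_iP_i=\sum_jQ_j=\Sigma:=\operatorname{diag}(\lambda_1,\dots,\lambda_{R'}).$$
Condition (B2) now reads
$$\sum_iU_i\Sigma U_i^*=\sum_r\lambda_r^2\check A_r\check A_r^*\preceq\operatorname{Id},\qquad\sum_jV_j^*\Sigma V_j=\sum_r\lambda_r^2\check B_r^*\check B_r\preceq\operatorname{Id}. \tag{10.1}$$

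ii) *Proof of (a).* The individual terms in (10.1) give $P_i\Sigma P_i\preceq P_i$ and $Q_j\preceq\Sigma^{-1}$. Hence
$$\sum_a\|W_a\|_4^4=\sum_{i,j}\operatorname{tr}(P_iQ_jP_iQ_j)\le\sum_{i,j}\operatorname{tr}(P_iQ_jP_i\Sigma^{-1})=\sum_i\operatorname{tr}(P_i\Sigma P_i\Sigma^{-1})\le\sum_i\operatorname{tr}(P_i\Sigma^{-1})=R'.$$
The first claim follows from $\operatorname{tr}h_a^4=2\|W_a\|_4^4$. Since $h_a$ has rank at most $2R$, one has $(\operatorname{tr}h_a^2)^2\le2R\operatorname{tr}h_a^4$, which gives the second.

iii) *Proof of (b).* Put $\mathsf A=\sum_iU_iU_i^*=\sum_r\lambda_r\check A_r\check A_r^*$ and $\mathsf B=\sum_jV_j^*V_j$. Since $\lambda_r\lambda_s\le\lambda_r^2$ for $r\le s$, (10.1) gives
$$\|\mathsf A\|_F^2\le2\sum_s\sum_{r\le s}\lambda_r^2\operatorname{tr}(\check A_r\check A_r^*\check A_s\check A_s^*)\le2\sum_s\|\check A_s\|_F^2\le2R.$$
Likewise, $\|\mathsf B\|_F^2\le2R$. For the lower left block $L_{21}$ of $L$, it follows that
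$$\sum_{i,j}\|V_jL_{21}U_i\|_F^2=\operatorname{tr}(L_{21}^*\mathsf BL_{21}\mathsf A)\le2R\|L\|^2 .$$
For $a=(i,j)$, one has
$$\operatorname{tr}E_aL=\operatorname{tr}(V_jL_{21}U_i),\qquad\operatorname{tr}E_aLE_aL'=\operatorname{tr}\big((V_jL_{21}U_i)(V_jL_{21}'U_i)\big).$$
The traces on the right are taken in dimension $R'\le R$, so both claims follow from the Cauchy–Schwarz inequality. The claims for $E_a^*$ follow by taking adjoints.

iv) *Proof of (c).* Since $\sum_kH_k^2\preceq\operatorname{Id}$,
$$|\operatorname{tr}L^*\mathcal S(L')|\le\sum_k\|H_kL\|_F\|L'H_k\|_F\le\|L\|_F\|L'\|_F .$$
Thus $\mathcal S$ is a contraction. By (1.3), its rank is at most $2R^2$, so $\|\mathcal S\|_{\mathrm{HS}}^2\le2R^2$.

Now let $(v_j)$ be a common orthonormal eigenbasis of the $B_r$; the other case of (B4) is symmetric. Write $\check B_rv_j=\beta_{rj}v_j$ and $F_j=\sum_r\lambda_r\beta_{rj}\check A_r$. Then $S^{(A)}(v_jv_l^*)=\mathbb 1_{j=l}F_jF_j^*$. By (10.1) and the Cauchy–Schwarz inequality,
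$$\|F_j\|_F^2=\sum_r\lambda_r^2|\beta_{rj}|^2\le1,\qquad\|F_j\|^2\le\sum_r|\beta_{rj}|^2.$$
The operator $S^{(B)}$ is the adjoint of $S^{(A)}$, so
$$\|\mathcal S\|_{\mathrm{HS}}^2=2\sum_j\|F_jF_j^*\|_F^2\le2\sum_{r,j}|\beta_{rj}|^2=2R'\le2R.$$
∎

### 10.3 Proof of Lemma 6.1

By (B2), $\sum_bh_b^2\preceq\operatorname{Id}$. For Hermitian $P,h$, one has $\operatorname{tr}(PhPh)\le\operatorname{tr}(P^2h^2)$. Every matrix $L$ therefore satisfies
$$\sum_b\|Lh_b\|_F^2\le\|L\|_F^2,\qquad\sum_b\|Lh_b^{1/2}\|_4^4\le\sum_b\operatorname{tr}\big((L^*L)^2h_b^2\big)\le\|L\|_4^4. \tag{10.2}$$

Put $G=(H-\Lambda)^{-1}$, $L=\Delta G\Delta G$ and $L'=G\Delta G\Delta$. Define
$$p_b=\max\big(\|\Delta Gh_b^{1/2}\|_4,\ \|h_b^{1/2}G\Delta\|_4\big),\qquad\xi_b=p_b^2+\|Lh_b\|_F+\|h_bL'\|_F+\eta\|LKGh_b\|_F .$$
By (10.2) and $\|\Delta\|_4^4\le\operatorname{tr}h_a^4$,
$$\sum_b\xi_b^2\le4\,(2+1+1+1)\,\eta^{-4}\operatorname{tr}h_a^4 .$$

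By (1.2) and the polar decomposition, $\Delta_b(y)$ is the product of $h_b$ and a matrix of norm at most $|y|$ that commutes with $h_b$. Let $\beta=(1+|y|)/\eta$. Since $\|h_b\|\le1$, the resolvent identity gives, for $s\in\{\frac12,1\}$,
$$\hat Gh_b^s=Gh_b^sO_1,\qquad h_b^s\hat G=O_2h_b^sG\qquad\text{with }\|O_1\|,\|O_2\|\le\beta. \tag{10.3}$$
Hölder's inequality now yields $\|\Delta\hat G\Delta'\hat G\Delta\|_F\le\beta^2p_b^2$, which settles the first matrix.

Next, the identity
$$\Delta\hat G\Delta\hat G-L=-L\Delta_b(y)\hat G-\Delta G\Delta_b(y)\hat G\Delta\hat G$$
and (10.3) give
$$\|\Delta\hat G\Delta\hat G-L\|_F\le\beta\|Lh_b\|_F+\beta^2p_b^2\le\beta^2\xi_b .$$
In addition, $\|L\Delta'\|_F\le\xi_b$, and (10.3) gives $\eta\|LK\hat G\Delta'\|_F\le\beta\xi_b$. The second and fourth matrices thus have norm at most $2\beta^2\xi_b$. The third is treated like the second, with the order of all factors reversed and $L'$ in place of $L$. ∎

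### 10.4 Proof of Lemma 9.1

Let $\zeta\in\mathbb C^+$ and $P=(\operatorname{Im}\Pi(\zeta))^{1/2}$. Then $\Pi(\zeta)=P(B+\mathrm i)P$ with $B$ Hermitian. Put $V=P|B+\mathrm i|^{1/2}$ and $U=(B+\mathrm i)|B+\mathrm i|^{-1}$. The matrix $U$ is unitary, $\operatorname{Im}U\succ0$, and $\Pi(\zeta)=VUV^*$. Equation (1.4) becomes
$$-U^*=\zeta V^*V+\mathcal F(U),\qquad\text{where}\quad\mathcal F(L)=\sum_k(V^*H_kV)L(V^*H_kV). \tag{10.4}$$

Taking imaginary parts gives $\mathcal F(\operatorname{Im}U)\preceq\operatorname{Im}U$. The map $\mathcal F$ preserves order, and every Hermitian matrix lies between two multiples of $\operatorname{Im}U$. Hence the powers of $\mathcal F$ are bounded. Since $\mathcal F$ is self-adjoint for the Frobenius inner product, it is a contraction.

Now (10.4) gives $|\zeta|\,\|V^*V\|_F\le2\sqrt N$, so
$$|\mathbf s_\mu(\zeta)|=\tfrac1N|\operatorname{tr}UV^*V|\le\frac2{|\zeta|}.$$
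Stieltjes inversion yields a density bounded by $2/(\pi x)$ on $(0,\infty)$. ∎

### 10.5 Proof of Lemma 9.2

For (a), the matrix $-\Pi(\mathrm iP)^*$ also solves (1.4) and has positive definite imaginary part. By uniqueness, it equals $\Pi(\mathrm iP)$. The equation for $\Omega$ is then (1.4).

For (b), write $\Pi(\mathrm iD+\mathrm i\varepsilon)=\mathrm i\Omega$ and $\Psi=(\Omega+\varepsilon)^{-1}$. Then
$$\Omega^{-1}=\varepsilon+D+\mathcal S(\Omega)=\mathcal S(\Omega+\varepsilon)+(1+\varepsilon)D. \tag{10.5}$$
The map $\Phi(L\oplus c)=\mathcal S(L)+cD$ is positive and unital. Such maps satisfy $\Phi(B)^{-1}\preceq\Phi(B^{-1})$ for $B\succ0$ (Choi, 1974). Hence $\Omega\preceq\mathcal S(\Psi)+D$. Since $\operatorname{tr}\mathcal S(L)=\operatorname{tr}[(\operatorname{Id}-D)L]$,
$$\operatorname{tr}\Omega\le\operatorname{tr}[(\operatorname{Id}-D)\Psi]+\operatorname{tr}D. \tag{10.6}$$

The trace of (10.5) is $\operatorname{tr}\Omega^{-1}=\varepsilon N+\operatorname{tr}D+\operatorname{tr}\Omega-\operatorname{tr}D\Omega$. Inserting (10.6) and rearranging gives
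$$\operatorname{tr}\big[(\operatorname{Id}-D)(\Omega^{-1}-\Psi)\big]+\operatorname{tr}\big[D(\Omega^{-1}+\Omega-2)\big]\le\varepsilon N .$$
The second trace is non-negative. Also, $\operatorname{Id}-D\succeq0$ and $\Omega^{-1}-\Psi\succeq\varepsilon\Psi^2$, so $\operatorname{tr}[(\operatorname{Id}-D)\Psi^2]\le N$. Since $2\Psi\preceq\Psi^2+\operatorname{Id}$, it follows that $\operatorname{tr}[(\operatorname{Id}-D)\Psi]\le N$. Now (10.6) gives $\operatorname{tr}\Omega\le2N$. ∎

### 10.6 Proof of Lemma 9.3

Consider first a single eigenvalue $\lambda\ne0$, so that $g(y)=(\lambda-\mathrm iy)^{-1}$. With $\theta=\arctan(\varepsilon/|\lambda|)$, direct integration gives
$$\big|\mathbb 1_{\lambda>0}-\mathcal I[g]\big|=\tfrac1\pi\big(\theta-\sin\theta\cos\theta+\arctan(\varepsilon|\lambda|)\big).$$
Here
$$\theta-\sin\theta\cos\theta=2\int_0^\theta\sin^2u\,du\le\pi\sin^2\theta=\pi\varepsilon\operatorname{Im}g(\varepsilon).$$
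The error is thus at most $\varepsilon\operatorname{Im}g(\varepsilon)+\varepsilon|\lambda|$. This also holds for $\lambda=0$, where the error is $\frac12$ and the bound is $1$. Average over the eigenvalues and apply the Cauchy–Schwarz inequality. ∎

## List of symbols

| Symbol | Meaning |
|---|---|
| $R$ | number of summands |
| $\varrho$ | $R$ under (B4), and $R^2$ otherwise |
| $N$ | $d+n$ |
| $\mathbf H$, $\mathbf H^{[m]}$ | linearization of the model and its GUE amplification |
| $W_a,E_a,\Delta_a,h_a$ | coefficient matrices of the entry $\mathbf X_a$ (Section 1.1) |
| $\mathcal S$, $\Pi$ | self-energy operator (1.3) and solution of (1.4) |
| $T,\tilde T,\nu$ | deterministic equivalents of $\mathbf R,\tilde{\mathbf R},\hat\nu$ |
| $\mathbb D$ | spectral domain (Definition 2.3) |
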